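\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\Ed}{\mathrm{Err}_{\mathrm{dir}}}
\newcommand{\Es}{\mathrm{Err}_{\mathrm{sc}}}

\begin{document}
\title{Decentralized Kernel PCA with Projection Consensus: Linear Convergence and Minimax Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\IEEEtitleabstractindextext{%
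\begin{abstract}
In decentralized kernel PCA, each node of a network approximates the leading principal direction of the pooled data inside the span of its own samples, using kernel values from its neighborhood only. The existing guarantee, due to He, Yang, Shi and Huang, states that an augmented Lagrangian decreases when the ADMM penalty is large. It gives no rate and does not locate the limit, and we show that large penalties typically drive the iterates to zero. We give a fully non-parametric algorithm with messages of the same size that converges linearly from a random start, at an accelerated rate. With suitable link weights, its limiting mean squared error is $O(D\varepsilon+(D\varepsilon/\gamma)^2)$, where $D$ is the network diameter, $\gamma$ the relative eigengap and $\varepsilon$ the discrepancy between the local spans. On every network with $D\ge3$, this error is minimax optimal up to absolute constants among all methods that see only local kernel values.
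\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{K}{ernel} principal component analysis (kPCA, \cite{scholkopf}) extracts a nonlinear feature from samples $x_1,\dots,x_N$ by solving
\begin{equation}\label{eq:kpca}
\max_{\|w\|=1}\ \frac1N\sum_{i=1}^N\ip{w}{\phi(x_i)}^2 .
\end{equation}
The map $\phi$ takes values in a Hilbert space $\mathcal H$ and is accessible only through the kernel $\mathcal K(x,x')=\ip{\phi(x)}{\phi(x')}$. We write $u$ for the solution.

Suppose that the samples are spread over a network with no fusion center. A node can then represent only combinations of the feature vectors it knows. Different nodes work in different subspaces, and ordinary consensus is infeasible. He, Yang, Shi and Huang \cite{he} call this the \emph{representation discrepancy}. They propose that node $j$ should aim at $P_ju$, the projection of $u$ onto the span of its own samples, and they design an algorithm based on the alternating direction method of multipliers (ADMM). Raw data travel one hop, once, and all later messages are coefficient vectors.

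Their convergence theorem \cite[Theorem 2]{he} states that the augmented Lagrangian decreases monotonically if the penalty is large enough. Three questions remain. Do the iterates converge, and how fast? How far is the limit from $u$? How much accuracy is lost by using local kernel values only? This paper answers all three, with the following contributions.

\begin{itemize}
\item We show that the algorithm has to be changed. If the kernel matrix is nonsingular and every node has at least two neighbors, the iterates of \cite{he} tend to zero for all large penalties (Proposition~\ref{prop:collapse}).
\item We give an algorithm with the same data access and message size that converges linearly from a random start (Theorem~\ref{thm:main}). Up to logarithms it needs $(\gamma\mu)^{-1/2}$ rounds, where $\gamma$ is the relative eigengap of the data and $\mu$ is the spectral gap of the network. The mean squared error of its limit is $O(\tau+\tau^2/\gamma^2)$, with $\tau$ essentially equal to $\varepsilon/\sqrt\mu$ and $\varepsilon$ a measure of the discrepancy.
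\item We prove a matching lower bound (Theorem~\ref{thm:lower}). On every network of diameter $D\ge3$, the minimax error of methods using local kernel values has order $\min\{1,D\varepsilon+(D\varepsilon/\gamma)^2\}$, and our algorithm attains it (Corollary~\ref{cor:minimax}).
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} sets up the problem. The algorithm is given in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:conv}. Section~\ref{sec:lower} proves optimality, and Section~\ref{sec:concl} concludes.

\section{Related works}\label{sec:related}

For decentralized \emph{linear} PCA, linear convergence to the exact solution is proved in \cite{gang,ye}. Aguié, Even and Massoulié \cite{aguie} recently obtained an accelerated method with $(\gamma\mu)^{-1/2}$ rounds, up to two logarithmic factors. These algorithms average vectors in coordinates shared by all nodes, which kPCA lacks. When all local spans coincide, our round count has the same order as that of \cite{aguie}.

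Most distributed kernel methods create shared coordinates. The kPCA algorithm of \cite{balcan} collects representative samples at a coordinator, and Nyström kPCA \cite{sterge} uses one common set of landmarks. In supervised learning, \cite{forero} uses a public dataset, \cite{koppel} penalizes disagreement at streaming samples, and \cite{coke} uses shared random features. Recovering a positive semidefinite matrix from overlapping principal blocks is studied in \cite{bishop} under rank conditions on the overlaps. The closest work is \cite{he}, from which we take the model and the projection consensus idea. We know of no earlier convergence rate, error bound or lower bound for kPCA in that model.

Several tools come from elsewhere. Our inner iteration is Szegedy's walk \cite{szegedy}, run classically, and its relation to Chebyshev polynomials is standard \cite{apers}. The link between over-relaxed ADMM and lifted Markov chains is due to França and Bento \cite{franca}. Lemma~\ref{lem:proj} is a bilinear variant of Gao's quantum union bound \cite{gao,odonnell}. The outer iteration is the power method with momentum \cite{xu}, and the link weights adapted to the diameter are those of Olesker-Taylor and Zanetti \cite{olesker}. What is new is the use of a projected walk to approximate the kernel matrix, the resulting error bound, and the proof that this bound is optimal.

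\section{Projection consensus and representation discrepancy}\label{sec:model}

\subsection{Problem background and notation}

The network is a connected undirected graph on $J\ge2$ nodes with diameter $D$, and $\Omega_j$ is the set of neighbors of node $j$. This node holds $N_j$ samples, a share $\nu_j=N_j/N$ of the total. Their feature vectors are the columns of $\Phi_j$, and $\Phi=[\Phi_1\cdots\Phi_J]$. As in \cite{he}, the kernel is normalized so that $\mathcal K(x,x)=1$. Put
\[
K=\Phi^\top\Phi,\quad K_{jl}=\Phi_j^\top\Phi_l,\quad C_j=\Phi_j\Phi_j^\top/N_j,\quad C=\textstyle\sum_j\nu_jC_j .
\]
Let $V_j$ be the range of $\Phi_j$, let $P_j=\Phi_jK_{jj}^+\Phi_j^\top$ be the projection onto it, and let $Q_j=I-P_j$. The blocks $K_{jj}$ may be singular. Operator norms are spectral norms.

The operator $C$ has trace one. We assume that its two largest eigenvalues satisfy $\lambda_1>\lambda_2$, and we set $\gamma=1-\lambda_2/\lambda_1$. The leading unit eigenvector of $C$ is $u$. That of $K/N$ is $v=\Phi^\top u/\sqrt{N\lambda_1}$, which lists the principal component \emph{scores} of all samples. For outputs $w_j\in V_j$ and $\alpha\in\mathbb R^N$ we use the errors
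\[
\Ed=\sum_j\nu_j\sin^2\angle(w_j,u),\qquad \Es=\sin^2\angle(\alpha,v).
\]
Angles are taken between lines, and a zero output has sine one.

\begin{definition}
A possibly randomized method is \emph{local} if it returns $\alpha$ and coefficient vectors for the $w_j$, and their distribution depends on the kernel and the data only through the blocks $K_{jl}$ with $\dist(j,l)\le2$.
\end{definition}

These are the blocks that can be evaluated after one exchange of samples between neighbors. The algorithm of \cite{he} is local. The definition places no limit on computation or on later communication.

\subsection{Why a large penalty does not suffice}

Write $w_j$ for the local direction in \cite[Alg.~1]{he}, $\rho$ for the penalty, and $\rho\beta_{jl}\in V_j$ for the multiplier of the pair $l\in\Omega_j$. The updates \cite[(10)--(13)]{he}, which start from $\beta=0$, read
\begin{align*}
z_l&=\frac{s_l}{|\Omega_l|}\sum_{j\in\Omega_l}(w_j+\beta_{jl}),\\
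w_j^+&=\Big(I-\frac{2\Phi_j\Phi_j^\top}{\rho|\Omega_j|}\Big)^{-1}\frac1{|\Omega_j|}\sum_{l\in\Omega_j}(P_jz_l-\beta_{jl}),\qquad
\beta_{jl}^+=\beta_{jl}+w_j^+-P_jz_l .
\end{align*}
Here $s_l\in(0,1]$ is the factor that projects onto the unit ball.

\begin{proposition}\label{prop:collapse}
Suppose that $K$ is nonsingular and $|\Omega_j|\ge2$ for all $j$. For every starting point there is $\rho_0$ such that, for all $\rho\ge\rho_0$, the iterates $w_j$ and $z_j$ above converge linearly to zero.
\end{proposition}

\begin{proof}
Let $E=\sum(\|w_j\|^2+\|\beta_{jl}\|^2)$, where sums run over the pairs $l\in\Omega_j$. Fix the factors $s_l>0$, so that the update is linear, and first take $\rho=\infty$. Then $w_j^+$ is the mean over $l$ of $P_jz_l-\beta_{jl}$, and $-\beta_{jl}^+$ is the deviation from this mean. Hence
\[
E^+=\sum\|P_jz_l-\beta_{jl}\|^2\le\sum\|z_l-\beta_{jl}\|^2
=E-\sum\|w_j-z_l\|^2-2\sum_l|\Omega_l|(s_l^{-1}-1)\|z_l\|^2\le E .
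\]
If $E^+=E$, then $z_l=w_j\in V_j$ for every $j\in\Omega_l$. The spaces $V_j$ are linearly independent and $|\Omega_l|\ge2$, so $z=0$ and $w=0$. Then $\sum_{j\in\Omega_l}\beta_{jl}=0$, and independence gives $\beta=0$. The update is therefore a strict contraction of a finite-dimensional space.

While $E$ is at most its initial value, all $s_l$ lie in an interval $[s_0,1]$ with $s_0>0$ independent of $\rho$. By compactness, the contraction factor is bounded away from one on this range. A finite $\rho$ changes the linear map by $O(1/\rho)$, uniformly on the same range. The claim follows by induction on the iterations.
\end{proof}

The kernel matrix is nonsingular, for instance, for a Gaussian kernel and distinct samples. So the conclusion of \cite[Theorem 2]{he}, which allows every large $\rho$, cannot be upgraded to convergence to $P_ju$. The proposition says nothing about moderate penalties or renormalized iterates.

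\subsection{Measuring the discrepancy}

\begin{definition}\label{def:disc}
The data have \emph{discrepancy at most $\varepsilon$} if there is a bounded positive semidefinite operator $\Sigma$ with
\[
C_j\preceq\Sigma\quad\text{and}\quad\|Q_j\Sigma Q_j\|\le\varepsilon\lambda_1\qquad\text{for all }j .
\]
\end{definition}

In words, one ellipsoid contains all local covariances, and every local span captures it up to $\varepsilon\lambda_1$. The algorithm does not use $\Sigma$. If the spans coincide, $\Sigma=P_1$ gives $\varepsilon=0$. For arbitrary data, $\Sigma=C/\min_j\nu_j$ is admissible and bounds $\varepsilon$ through the Nyström residuals $\|Q_jCQ_j\|$.

The discrepancy is also small for independent samples from one distribution, with $\Gamma=\mathbb E\,\phi(x)\phi(x)^\top$. By \cite[Lemma 6.1]{sterge}, if $\frac9{N_j}\ln\frac{N_j}{\delta}\le s\le\|\Gamma\|$, each of the inequalities
\[
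\tfrac12(\Gamma+sI)\preceq C_j+sI\preceq\tfrac32(\Gamma+sI)
\]
holds with probability at least $1-\delta$. When they hold for all $j$, the choice $\Sigma=\frac32(\Gamma+sI)$ gives $Q_j\Sigma Q_j\preceq3sI$. Thus, for every normalized kernel and large enough local samples, $\varepsilon=O(\ln N/(\lambda_1\min_jN_j))$ with high probability.

\section{Decentralized algorithm for kPCA}\label{sec:alg}

\subsection{Algorithm}

We approximate multiplication by $K/N$ by passing feature vectors through the network and projecting them at each node. The link weights satisfy the following condition.

\begin{assumption}\label{as:W}
$W$ is a transition matrix supported on the edges and loops of the network. It is reversible with respect to a distribution $\pi$ with $\pi_j\ge\nu_j/2$, and its second largest eigenvalue is at most $1-\mu$, where $0<\mu\le1$.
\end{assumption}

Metropolis weights give $\pi=\nu$. Moreover, by \cite[Theorem B]{olesker}, for every connected graph, every positive distribution $\nu$ and every $\eta\in(0,1)$, there is a reversible chain on the graph with $\pi\ge(1-\eta)\nu$ and spectral gap at least $\eta/(12D^2)$. So Assumption~\ref{as:W} can always be met with
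\begin{equation}\label{eq:diam}
\mu=1/(24D^2).
\end{equation}

Consider arrays $y=(y_{jl})$ of vectors in $\mathcal H$, indexed by the pairs with $W_{jl}>0$. For $x\in\mathcal H^J$ define
\[
(Bx)_{jl}=\sqrt{W_{jl}}\,x_j,\quad (Sy)_{jl}=y_{lj},\quad (\cP y)_{jl}=P_jy_{jl},\quad R=2BB^\top-I,\quad U=SR .
\]
The map $B$ is an isometry and $U$ is orthogonal. In fact $U$ is the Peaceman--Rachford, or fully over-relaxed ADMM, map for the consensus problem: it composes the reflections for agreement within nodes and agreement across links. We iterate $\cP U$, which projects each message onto the span of its receiver.

The iterates are combined with a filter built from powers of $\sinc x=\sin(x)/x$, a classical device in approximation theory. For an integer $r\ge2$, put $\theta=\sqrt{2\mu}$, $m=\lceil8r/\sqrt\mu\rceil$ and
\begin{equation}\label{eq:filter}
c_k=\sinc^4\Big(\frac{k\theta}8\Big)\sinc^{2r}\Big(\frac{k\theta}{4r}\Big),\quad
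Z_m=\sum_{|k|\le m}c_k,\quad p_0=\frac1{Z_m},\quad p_k=\frac{2c_k}{Z_m}\ \ (1\le k\le m).
\end{equation}
The $p_k$ are nonnegative and sum to one. With $\Psi=\diag\big(\Phi_j/\sqrt{N\pi_j}\big):\mathbb R^N\to\mathcal H^J$, define
\begin{equation}\label{eq:Khat}
M=\sum_{k=0}^mp_kB^\top(\cP U)^kB,\qquad \widehat K=\Psi^\top M\Psi .
\end{equation}
Given a momentum parameter $b\ge0$, the outer iteration is
\begin{equation}\label{eq:outer}
\alpha^{(1)}=\tfrac12\widehat K\alpha^{(0)},\qquad \alpha^{(t+1)}=\widehat K\alpha^{(t)}-\tfrac{b^2}4\alpha^{(t-1)} .
\end{equation}
Node $j$ reports $w_j^{(t)}$, the $j$th block of $M\Psi\alpha^{(t)}$ scaled to unit length (or zero, if that block vanishes).

Substituting $y_{jl}=\Phi_j\xi_{jl}$ and $P_j\Phi_l=\Phi_jK_{jj}^+K_{jl}$ removes $\phi$ from all these formulas and gives Alg.~\ref{alg}.

\begin{algorithm}[t]
\caption{Decentralized kPCA by a projected walk (run at each node $j$)}\label{alg}
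\begin{algorithmic}
\STATE Exchange samples with the neighbors. Store $H_{jl}=K_{jj}^+K_{jl}$ for all $l$ with $W_{jl}>0$.
\STATE Draw $\alpha_j^{(0)}\sim\mathcal N(0,I_{N_j})$.
\FOR{$t=0,1,2,\dots$}
\STATE Set $\xi_{jl}=\sqrt{W_{jl}/(N\pi_j)}\,\alpha_j^{(t)}$ for all such $l$, and $\bar a_j=0$.
\FOR{$k=0,\dots,m$}
\STATE Compute $a_j=\sum_l\sqrt{W_{jl}}\,\xi_{jl}$ and add $p_ka_j$ to $\bar a_j$.
\STATE If $k<m$, send $d_{j\to l}=2\sqrt{W_{jl}}\,a_j-\xi_{jl}$ to each $l$, then set $\xi_{jl}=H_{jl}d_{l\to j}$.
\ENDFOR
\STATE Report the coefficients $\bar a_j/(\bar a_j^\top K_{jj}\bar a_j)^{1/2}$ of $w_j^{(t)}$.
\STATE Update $\alpha_j$ by (\ref{eq:outer}), using $(\widehat K\alpha^{(t)})_j=K_{jj}\bar a_j/\sqrt{N\pi_j}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Discussion}

Alg.~\ref{alg} is local, and it uses only the blocks of equal or adjacent nodes. In each round, node $j$ sends $N_j$ numbers to each neighbor and performs $O(N_j^2+N_j\sum_{l\in\Omega_j}N_l)$ operations. One outer iteration takes $m$ rounds. No network-wide normalization is required, because the outputs do not depend on the overall scale of $\alpha^{(t)}$.

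The choice of inner iteration matters for accuracy. Every projection loses part of the message, and plain gossip would make about $1/\mu$ of them. Under the weights $p_k$, the walk makes only $O(1/\sqrt\mu)$ projections on average, and no step amplifies earlier losses. Furthermore, although one projection moves a vector by order $\sqrt\varepsilon$, we will see that it changes $\widehat K$ only by order $\varepsilon$.

\section{Convergence analysis}\label{sec:conv}

\begin{assumption}\label{as:tau}
The data have discrepancy at most $\varepsilon$, and
\[
\tau:=\frac{\varepsilon}{\sqrt\mu}+\frac{e^{-2r}}{\lambda_1}\le\frac\gamma{400},\qquad 0\le b\le\Big(1-\frac\gamma2\Big)\lambda_1 .
\]
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:W} and~\ref{as:tau} hold, let $\zeta\in(0,1)$, and put
\[
\kappa=\frac{3\gamma}{8\sqrt{1-b^2/\lambda_1^2}},\qquad \Delta_t=\frac{2\sqrt N}{\zeta}\,e^{-\kappa t}.
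\]
The matrix $\widehat K$ is symmetric with a simple largest eigenvalue. Let $\hat v$ be a corresponding unit eigenvector. With probability at least $1-\zeta$, for a suitable choice of the signs of $\hat v$ and $u$, the iterates of Alg.~\ref{alg} satisfy, for all $t\ge0$,
\begin{gather}
\Big\|\frac{\alpha^{(t)}}{\|\alpha^{(t)}\|}-\hat v\Big\|\le\Delta_t,\qquad \|\hat v-v\|\le\frac{56\,\tau}\gamma,\label{eq:main1}\\
\Big(\sum_j\nu_j\|w_j^{(t)}-P_ju\|^2\Big)^{1/2}\le\Big(\sum_j\nu_j\|w_j^{(t)}-u\|^2\Big)^{1/2}\le15\sqrt\tau+\frac{168\,\tau}\gamma+3\Delta_t .\label{eq:main2}
\end{gather}
\end{theorem}

The choice $b=0$ needs no estimate of $\lambda_2$ and gives $\kappa=3\gamma/8$. If $b\ge\lambda_2$, then $\kappa\ge\sqrt\gamma/4$. In that case, choose $r$ with $e^{-2r}\le\lambda_1\gamma\eta^2$ for a small tolerance $\eta$. The bounds then come within $O(\eta)$ of their values at $\tau=\varepsilon/\sqrt\mu$ and $t=\infty$ after
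\[
O\Big(\frac1{\sqrt{\gamma\mu}}\,\ln\frac1{\lambda_1\gamma\eta}\,\ln\frac N{\zeta\eta}\Big)
\]
rounds. Inequality (\ref{eq:main2}) also controls the average similarity $\sum_j\nu_j\ip{w_j}u$, the quantity measured in the experiments of \cite{he}.

The proof has three ingredients. The first bounds the effect of the projections.

\begin{lemma}\label{lem:proj}
Let $U$ be orthogonal, let $\cP$ be an orthogonal projection, and put $\cQ=I-\cP$. Suppose that $\|\cQ U^iy\|\le\delta$ and $\|\cQ U^iy'\|\le\delta$ for all $i\in\mathbb Z$. Then $e_k=U^ky-(\cP U)^ky$ satisfies
\[
\|e_k\|\le\sqrt k\,\delta,\qquad|\ip{y'}{e_k}|\le2k\delta^2 .
\]
\end{lemma}

\begin{proof}
We have $e_0=0$ and $e_{i+1}=\cQ U^{i+1}y+\cP Ue_i$. The two terms are orthogonal, so $\|e_{i+1}\|^2\le\delta^2+\|e_i\|^2-\|\cQ Ue_i\|^2$. Summing over $i$ gives
\begin{equation}\label{eq:energy}
\|e_k\|^2+\sum_{i<k}\|\cQ Ue_i\|^2\le k\delta^2,
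\end{equation}
which proves the first bound. The recursion can also be written as $e_{i+1}=Ue_i+\cQ(U^{i+1}y-Ue_i)$. Therefore
\[
\ip{y'}{e_k}=\sum_{i<k}\ip{\cQ U^{i+1-k}y'}{\cQ U^{i+1}y-\cQ Ue_i}.
\]
By the Cauchy--Schwarz inequality and (\ref{eq:energy}), the absolute value is at most $k\delta^2+\sqrt k\delta\cdot\sqrt k\delta$.
\end{proof}

The second shows that the filter removes disagreement to any prescribed accuracy, while its mean length does not grow with $r$. Let $T_k$ denote the Chebyshev polynomials of the first kind.

\begin{lemma}\label{lem:filter}
The weights (\ref{eq:filter}) satisfy $\sum_kkp_k\le12/\sqrt\mu$ and $|\sum_kp_kT_k(x)|\le10e^{-2r}$ for $x\in[-1,1-\mu]$.
\end{lemma}

\begin{proof}
The function $k\mapsto c_k$ is the characteristic function of a sum of independent uniform variables, four on $[-\theta/8,\theta/8]$ and $2r$ on $[-\theta/(4r),\theta/(4r)]$. The density $f$ of this sum is continuous and vanishes outside $(-\theta,\theta)\subset(-\pi,\pi)$. Its Fourier series is
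\[
2\pi f(\varphi)=\sum_{k\in\mathbb Z}c_k\cos k\varphi,\qquad|\varphi|\le\pi .
\]
Since $c_k\ge0$, the density is largest at zero. Hence $Z:=\sum_{k\in\mathbb Z}c_k=2\pi f(0)\ge\pi/\theta$. The same expansion for two uniform variables gives $\sum_{k\in\mathbb Z}\sinc^2(ka)=\pi/a$ for $0<a\le\pi/2$.

Take $a=\theta/8$. The identity $x^2\sinc^4x=\sinc^2x-\sinc^22x$ yields
\[
\frac1Z\sum_{k\in\mathbb Z}k^2c_k\le\frac\theta\pi\cdot\frac1{a^2}\Big(\frac\pi a-\frac\pi{2a}\Big)=\frac{256}{\theta^2}.
\]
So the mean of $|k|$ under the distribution $c_k/Z$ is at most $16/\theta\le12/\sqrt\mu$. Conditioning on $|k|\le m$ can only lower this mean, which proves the first claim.

For $|k|>m$ we have $|k|\theta/(4r)\ge2\sqrt2>e$. Thus $Z-Z_m\le e^{-2r}\pi/a\le8e^{-2r}Z$. If $x=\cos\varphi\le1-\mu$ with $\varphi\in[0,\pi]$, then $\varphi\ge\theta$ and $f(\varphi)=0$. Consequently
\[
\Big|\sum_kp_kT_k(x)\Big|=\frac1{Z_m}\Big|\sum_{|k|>m}c_k\cos k\varphi\Big|\le\frac{8e^{-2r}}{1-8e^{-2r}}\le10e^{-2r}.\qedhere
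\]
\end{proof}

The third combines the two and compares $\widehat K$ with the true kernel matrix.

\begin{lemma}\label{lem:approx}
The matrix $\widehat K$ is symmetric and $\|\widehat K-K/N\|\le48\tau\lambda_1$. For every unit vector $\alpha$,
\begin{equation}\label{eq:vec}
\sum_j\Big\|(M\Psi\alpha)_j-\sqrt{\pi_j/N}\,\Phi\alpha\Big\|^2\le28\tau\lambda_1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Symmetry.} The projection $\cP$ commutes with $R$, and $RB=B$ and $\cP B\Psi=B\Psi$. For $k\ge1$ this gives
\[
\Psi^\top B^\top(\cP U)^kB\Psi=\Psi^\top B^\top S(R\cP S)^{k-1}B\Psi .
\]
The right side is symmetric because $S$ and $R\cP$ are symmetric.

\emph{The walk without projections.} Put $A=B^\top SB$. It acts on the node index as the matrix with entries $\sqrt{W_{jl}W_{lj}}$. This matrix is symmetric, is similar to $W$, and has the unit eigenvector $\sqrt\pi$ for the eigenvalue one. From $(U+U^{-1})B=2BA$ and $B^\top UB=A$, induction gives $B^\top U^kB=T_k(A)$. Let $M_0=\sum_kp_kB^\top U^kB$ and $\Pi=\sqrt\pi\sqrt\pi^{\,\top}$. Lemma~\ref{lem:filter} shows that $\|M_0-\Pi\|\le10e^{-2r}$. Moreover,
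\[
\Psi^\top\Pi\Psi=K/N,\qquad(\Pi\Psi\alpha)_j=\sqrt{\pi_j/N}\,\Phi\alpha,\qquad\|\Psi\|^2\le\max_j\frac{N_j}{N\pi_j}\le2 .
\]

\emph{The projections.} The $j$th block of $\Psi$ satisfies $\Psi_j\Psi_j^\top=(\nu_j/\pi_j)C_j\preceq2\Sigma$. Hence $\Psi_j\alpha_j=(2\Sigma)^{1/2}x_j$ for some $x_j$ with $\|x_j\|\le\|\alpha_j\|$. The isometry $U^iB$ only forms scalar combinations of components, so it commutes with applying $(2\Sigma)^{1/2}$ to every component. For unit $\alpha$ and all $i\in\mathbb Z$,
\[
\|\cQ U^iB\Psi\alpha\|^2\le2\max_j\|Q_j\Sigma^{1/2}\|^2\,\|U^iBx\|^2\le2\varepsilon\lambda_1=:\delta^2 .
\]
Apply Lemma~\ref{lem:proj} to $y=B\Psi\alpha$ and $y'=B\Psi\alpha'$ for unit $\alpha,\alpha'$, and average with the weights $p_k$. Using Lemma~\ref{lem:filter} and the concavity of the square root, we get
\[
\|\Psi^\top(M-M_0)\Psi\|\le\frac{48\varepsilon\lambda_1}{\sqrt\mu},\qquad\|(M-M_0)\Psi\|^2\le\frac{24\varepsilon\lambda_1}{\sqrt\mu}.
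\]
Replacing $M_0$ by $\Pi$ adds at most $20e^{-2r}$ to the first norm, which proves the bound on $\widehat K$. It adds at most $10\sqrt2e^{-2r}\le2e^{-r}$ to the second norm. Then (\ref{eq:vec}) follows from $(\sqrt{24}\,x+2y)^2\le28(x^2+y^2)$.
\end{proof}

We also use the Davis--Kahan bound in the following form. Let $X$ be symmetric with leading eigenvector $x$ and second eigenvalue $\lambda'$. Let $\widehat X$ be symmetric with leading eigenpair $(\hat\lambda,\hat x)$, where $\hat\lambda>\lambda'$. Projecting $(\hat\lambda I-X)\hat x=(\widehat X-X)\hat x$ onto $x^\perp$ gives
\begin{equation}\label{eq:DK}
\sin\angle(\hat x,x)\le\|\widehat X-X\|/(\hat\lambda-\lambda').
\end{equation}
Note too that two unit vectors with positive inner product differ by at most the tangent of their angle.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:approx}, $\|\widehat K-K/N\|\le\gamma\lambda_1/8$. Weyl's inequality shows that the largest eigenvalue $\hat\lambda$ of $\widehat K$ is at least $x_1=(1-\gamma/8)\lambda_1$. It also shows that all other eigenvalues lie in $[-x_2,x_2]$, where $x_2=(1-\gamma/2)\lambda_1\ge b$. By (\ref{eq:DK}),
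\[
\sin\angle(\hat v,v)\le\frac{48\tau}{7\gamma/8}\le\frac{55\tau}\gamma<0.14 .
\]
Choose the signs so that $\ip{\alpha^{(0)}}{\hat v}>0$ and $\ip{\hat v}v>0$. Then $\|\hat v-v\|\le56\tau/\gamma$.

The solution of (\ref{eq:outer}) is $\alpha^{(t)}=F_t(\widehat K)\alpha^{(0)}$, where
\[
F_t=\tfrac12(r_+^t+r_-^t),\qquad r_\pm(x)=\tfrac12\big(x\pm\sqrt{x^2-b^2}\big).
\]
We have $|F_t|\le r_+(x_2)^t$ on $[-x_2,x_2]$ and $F_t(\hat\lambda)\ge\frac12r_+(x_1)^t$. In addition,
\[
\ln\frac{r_+(x_1)}{r_+(x_2)}=\int_{x_2}^{x_1}\frac{dx}{\sqrt{x^2-b^2}}\ge\kappa .
\]
Thus $\ip{\alpha^{(t)}}{\hat v}>0$ and $\tan\angle(\alpha^{(t)},\hat v)\le2e^{-\kappa t}\tan\angle(\alpha^{(0)},\hat v)$. The initial tangent has the law of $\|g'\|/|g|$, where $g\in\mathbb R$ and $g'\in\mathbb R^{N-1}$ are independent standard Gaussians. It exceeds $\sqrt N/\zeta$ with probability at most $\sqrt{2/\pi}\,\zeta\,\mathbb E\|g'\|/\sqrt N\le\zeta$. This proves (\ref{eq:main1}).

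Finally, let $\alpha=\alpha^{(t)}/\|\alpha^{(t)}\|$ and $z_j=(M\Psi\alpha)_j/\sqrt{\pi_j\lambda_1}$. The operator $\Phi/\sqrt{N\lambda_1}$ has norm one and maps $v$ to $u$. So (\ref{eq:vec}) gives
\[
\Big(\sum_j\pi_j\|z_j-u\|^2\Big)^{1/2}\le\sqrt{28\tau}+\|\alpha-v\| .
\]
Normalizing $z_j$ at most doubles its distance to the unit vector $u$, and $\nu_j\le2\pi_j$. Multiplying by $2\sqrt2$ and using (\ref{eq:main1}) proves the second inequality of (\ref{eq:main2}). The first holds because $w_j^{(t)}-P_ju=P_j(w_j^{(t)}-u)$.
\end{proof}

\section{Optimality}\label{sec:lower}

We now show that both bias terms in Theorem~\ref{thm:main} are unavoidable. In this section $\gamma$ denotes a prescribed lower bound on the relative eigengap. Let $\mathcal D(\varepsilon,\gamma)$ be the class of normalized kernels and datasets with discrepancy at most $\varepsilon$ and relative eigengap at least $\gamma$. Methods may know the network, the sample sizes, $\varepsilon$ and $\gamma$.

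\begin{theorem}\label{thm:lower}
Let all $N_j$ be even. Suppose that two sets of nodes $\cA$ and $\cB$, each holding at least a quarter of the samples, are at distance $L\ge3$. There is an absolute constant $c>0$ such that, for all $\varepsilon>0$ and $0<\gamma\le1/4$, every local method satisfies
\[
\sup_{\mathcal D(\varepsilon,\gamma)}\mathbb E\,\Ed\ge c\min\Big\{1,\ L\varepsilon+\frac{L^2\varepsilon^2}{\gamma^2}\Big\},\qquad
\sup_{\mathcal D(\varepsilon,\gamma)}\mathbb E\,\Es\ge c\min\Big\{1,\ \frac{L^2\varepsilon^2}{\gamma^2}\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:minimax}
Fix any connected network with $D\ge3$, and let $\varepsilon>0$ and $0<\gamma\le1/4$. Up to absolute constants, the minimax expected errors of local methods, over all sample sizes and all of $\mathcal D(\varepsilon,\gamma)$, are
\[
\min\Big\{1,\ D\varepsilon+\frac{D^2\varepsilon^2}{\gamma^2}\Big\}\ \text{ for }\Ed,\qquad\min\Big\{1,\ \frac{D^2\varepsilon^2}{\gamma^2}\Big\}\ \text{ for }\Es .
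\]
Alg.~\ref{alg} attains both.
\end{corollary}

The condition $D\ge3$ is needed, since otherwise a local method sees all of $K$. On a large ring with equal sample sizes, $L$ can be taken of order $J$, and the simple random walk has $\mu^{-1/2}$ of order $J$. So the dependence on $\mu$ in Theorem~\ref{thm:main} is optimal as well. The bound on $\Es$ also shows that no local method can return the projections $P_ju$ exactly on all inputs, because they determine $v$.

The proof is a two-point argument. We rotate a pair of directions slowly across the network and hide the rotation from all nearby nodes. We use the linear kernel on a Euclidean unit sphere.

Let $\sigma_1,\sigma_2\in(0,1)$, and put $\bar\sigma_i=\sqrt{1-\sigma_i^2}$, $\omega=\sigma_1\sigma_2/4$ and $\Theta=\omega L$. Take orthonormal vectors $e_1,e_2$, $n_{-2},\dots,n_{L+2}$ and $\tilde n_0,\dots,\tilde n_L$. For $0\le h\le L$ define
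\begin{gather*}
a_h=\cos(\omega h)e_1+\sin(\omega h)e_2,\qquad b_h=-\sin(\omega h)e_1+\cos(\omega h)e_2,\\
n_h'=-\frac{\bar\sigma_1\bar\sigma_2}{\sigma_1\sigma_2}\sum_{|i|\le2}\sin(\omega i)\,n_{h+i}+\varrho\,\tilde n_h,\\
f_h=\bar\sigma_1a_h+\sigma_1n_h,\qquad g_h=\bar\sigma_2b_h+\sigma_2n_h' .
\end{gather*}
The first term of $n_h'$ has squared norm at most $10/16$, so $\varrho$ can be chosen to make $\|n_h'\|=1$. Then $f_h$ and $g_h$ are unit vectors, $n_h\perp n_h'$, and
\begin{equation}\label{eq:cross}
\ip{f_i}{g_h}=\psi(i-h),\qquad\psi(k):=\bar\sigma_1\bar\sigma_2\sin(\omega k)\,\mathbf 1\{|k|\ge3\}.
\end{equation}

Give node $j$ the level $h_j=\min\{\dist(j,\cA),L\}$, which is $0$ on $\cA$ and $L$ on $\cB$. For a number $\chi_j\in(0,1)$, let its samples be $N_j/2$ copies of each of the two unit vectors
\[
\sqrt{\chi_j}\,f_{h_j}\pm\sqrt{1-\chi_j}\,g_{h_j}.
\]
Then $C_j=\chi_jf_{h_j}f_{h_j}^\top+(1-\chi_j)g_{h_j}g_{h_j}^\top$. Since $f_{h_j},g_{h_j}\in V_j$,
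\begin{equation}\label{eq:res}
\|Q_ja_{h_j}\|\le\sigma_1,\qquad\|Q_jb_{h_j}\|\le\sigma_2 .
\end{equation}
The \emph{twin} dataset is obtained by replacing every $g_h$ by $-g_h$. It has the same operators $C_j$, and hence the same discrepancy, eigengap and $u$. Write
\[
F_j=\ip u{f_{h_j}},\quad G_j=\ip u{g_{h_j}},\quad x_j=\sqrt{\nu_j\chi_j/\lambda_1}\,F_j,\quad y_j=\sqrt{\nu_j(1-\chi_j)/\lambda_1}\,G_j .
\]

\begin{lemma}\label{lem:twin}
For every local method, the expected errors averaged over the two twins satisfy
\[
\mathbb E\,\Ed\ge\sum_j\nu_j\big(1-\max\{F_j^2,G_j^2\}\big),\qquad\mathbb E\,\Es\ge\min\{\|x\|^2,\|y\|^2\}.
\]
\end{lemma}

\begin{proof}
If $\dist(j,l)\le2$, then $|h_j-h_l|\le2$. By (\ref{eq:cross}), the block $K_{jl}$ is then the same for both twins. So the outputs have the same distribution on both.

A coefficient vector at node $j$ represents $\beta f_{h_j}+\beta'g_{h_j}$ on one twin and $\beta f_{h_j}-\beta'g_{h_j}$ on the other. If this vector is nonzero, the average of the two squared cosines with $u$ is
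\[
\frac{\beta^2F_j^2+\beta'^2G_j^2}{\beta^2+\beta'^2}\le\max\{F_j^2,G_j^2\}.
\]
This proves the first bound. The two score vectors are $v'\pm v''$, where $v'$ collects the terms in $F_j$ and $v''$ those in $G_j$. They satisfy $v'\perp v''$, $\|v'\|=\|x\|$ and $\|v''\|=\|y\|$. For a unit vector $\alpha$, the average squared cosine is
\[
\ip\alpha{v'}^2+\ip\alpha{v''}^2\le\max\{\|x\|^2,\|y\|^2\}=1-\min\{\|x\|^2,\|y\|^2\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use two choices of parameters, one for each term.

\emph{The term $L\varepsilon$.} Take $\sigma_1^2=\frac1{16}\min\{\varepsilon,1/L\}$, $\sigma_2^2=1/L$ and $\chi_j=1-\sigma_1^2$. Then
\[
\Theta^2=\min\{L\varepsilon,1\}/256,\qquad\Theta\sigma_2=\sigma_1/4 .
\]
We have $\lambda_1\ge e_1^\top Ce_1\ge(1-\sigma_1^2)^2\cos^2\Theta\ge0.9$. As $C$ has trace one, the relative eigengap is at least $8/9$.

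By the Cauchy--Schwarz inequality, every $C_j$ is dominated by
\[
\Sigma=3e_1e_1^\top+3\Theta^2e_2e_2^\top+4\sigma_1^2I .
\]
From (\ref{eq:res}) we get $\|Q_je_1\|\le\sigma_1+\Theta\sigma_2=5\sigma_1/4$ and $\Theta\|Q_je_2\|\le\Theta(\Theta\sigma_1+\sigma_2)\le\sigma_1/2$. Hence $\|Q_j\Sigma Q_j\|\le10\sigma_1^2\le\varepsilon\lambda_1$, and both twins belong to $\mathcal D(\varepsilon,\gamma)$.

Next,
\[
|\ip{f_0}{f_L}|\le\cos\Theta,\qquad|\ip{g_0}{g_L}|\le\bar\sigma_2^2\cos\Theta+\tfrac{10}{16}\sigma_2^2\le\cos\Theta,\qquad|\psi(\pm L)|\le\cos\Theta .
\]
So each of $f_0,g_0$ makes an angle of at least $\Theta$ with each of $f_L,g_L$. By the triangle inequality for angles, $u$ makes an angle of at least $\Theta/2$ with both $f_0$ and $g_0$, or with both $f_L$ and $g_L$. Lemma~\ref{lem:twin} gives
\begin{equation}\label{eq:lb1}
\mathbb E\,\Ed\ge\tfrac14\sin^2(\Theta/2)\ge c\min\{1,L\varepsilon\}.
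\end{equation}

\emph{The term $L^2\varepsilon^2/\gamma^2$.} Take $\sigma_1^2=\sigma_2^2=\sigma^2=\min\{\varepsilon/12,\gamma/(100L)\}$, so that $\Theta=L\sigma^2/4\le\gamma/400$. With $\nu(\cdot)$ denoting the share of a set of nodes, put
\[
\chi_j=\frac{1+\gamma}2+\frac1{16}\Big(\frac{\mathbf 1\{j\in\cB\}}{\nu(\cB)}-\frac{\mathbf 1\{j\in\cA\}}{\nu(\cA)}\Big)\in\Big[\frac14,\frac78\Big].
\]
Let $s_j=\sqrt{\nu_j\chi_j}$ and $t_j=\sqrt{\nu_j(1-\chi_j)}$. Then $\|s\|^2=(1+\gamma)/2$ and $\|t\|^2=(1-\gamma)/2$. Write the Gram matrix of the $2J$ vectors $s_jf_{h_j}$ and $t_jg_{h_j}$ as
\[
X=\begin{pmatrix}X_f&E\\E^\top&X_g\end{pmatrix},\qquad E_{jl}=s_jt_l\,\psi(h_j-h_l).
\]
It has the same nonzero eigenvalues as $C$, and its leading unit eigenvector is $(x,y)$.

All the products $\ip{f_i}{f_h}$ and $\ip{g_i}{g_h}$ are within $2\sigma^2+\Theta^2/2\le3\Theta$ of one, where we used $L\ge3$. Also $|\psi|\le\Theta$. Since $(s,t)$ is a unit vector,
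\begin{equation}\label{eq:X}
\|X-\diag(ss^\top,tt^\top)\|\le3\Theta,\qquad\|E\|\le\Theta .
\end{equation}
By Weyl's inequality, $|\lambda_1-\|s\|^2|\le3\Theta$ and $\lambda_2\le\|t\|^2+3\Theta$. Hence $\frac12\le\lambda_1\le0.63$, and the relative eigengap is at least $(\gamma-6\Theta)/0.63\ge\gamma$.

Every $C_j$ is dominated by $\Sigma=2(e_1e_1^\top+e_2e_2^\top)+2\sigma^2I$. As $e_1e_1^\top+e_2e_2^\top=a_ha_h^\top+b_hb_h^\top$, (\ref{eq:res}) gives $\|Q_j\Sigma Q_j\|\le6\sigma^2\le\varepsilon\lambda_1$. So both twins again belong to $\mathcal D(\varepsilon,\gamma)$.

It remains to bound $\|y\|$ from below. By (\ref{eq:DK}) and (\ref{eq:X}), with a suitable sign of $u$,
\begin{equation}\label{eq:xy}
\big\|(x,y)-(s/\|s\|,0)\big\|\le0.008 .
\end{equation}
The function $\psi$ is odd, and it is nonnegative on $[0,L]$. Terms symmetric in $(j,l)$ therefore cancel, and
\[
s^\top Et=\sum_{j,l}\nu_j\nu_l\chi_j(1-\chi_l)\psi(h_j-h_l)
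=\frac1{16}\sum_l\nu_l\big[\psi(L-h_l)+\psi(h_l)\big]\ge\frac{\psi(L)}{32}\ge0.03\,\Theta .
\]
With (\ref{eq:X}) and (\ref{eq:xy}), this gives $x^\top Et\ge0.02\,\Theta$. On the other hand, the eigenvalue equation $(\lambda_1I-X_g)y=E^\top x$ implies
\[
x^\top Et\le\|(\lambda_1I-X_g)t\|\,\|y\|\le(\gamma+6\Theta)\|t\|\,\|y\|\le\gamma\|y\| .
\]
Thus $\|y\|\ge\Theta/(50\gamma)$, where $\Theta/\gamma=\min\{L\varepsilon/(48\gamma),1/400\}$. Since $\|x\|\ge\|y\|$ by (\ref{eq:xy}), Lemma~\ref{lem:twin} proves the bound on $\Es$.

For $\Ed$, note that $\sum_js_j^2F_j^2=\lambda_1\|x\|^2\ge0.97\|s\|^2$. So $|F_j|\ge0.98$ for some $j$. Because $\|f_i-f_h\|^2\le6\Theta\le0.004$, we have $|F_j|\ge0.9$ for all $j$. As $F_j^2+G_j^2\le1$, Lemma~\ref{lem:twin} now gives
\[
\mathbb E\,\Ed\ge\sum_j\nu_j(1-F_j^2)\ge\sum_j\nu_jG_j^2\ge\lambda_1\|y\|^2\ge c\min\{1,L^2\varepsilon^2/\gamma^2\}.
\]
Taking the larger of this bound and (\ref{eq:lb1}) completes the proof.
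\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For the lower bounds, give $2J$ samples to each of two nodes at distance $D$, and two samples to every other node. Theorem~\ref{thm:lower} then applies with $L=D$.

For the upper bounds, use the weights of (\ref{eq:diam}), $b=0$, and an integer $r\ge2$ with $Ne^{-2r}\le D\varepsilon$. Since $\lambda_1\ge1/N$, we have $\tau\le6D\varepsilon$. If $6D\varepsilon>\gamma/400$, the claims follow because both errors are at most one. Otherwise apply Theorem~\ref{thm:main} with $\zeta=(D\varepsilon)^2$ and with $t$ so large that $\Delta_t\le D\varepsilon$. Square (\ref{eq:main1}) and (\ref{eq:main2}), and bound the errors by one on the failure event.
\end{proof}

\section{Conclusion}\label{sec:concl}

For decentralized kPCA with projection consensus, we replaced the descent guarantee of \cite{he} by linear convergence from a random start, with an explicit bound on the distance to the central solution. The algorithm is non-parametric and exchanges raw data only once, between neighbors. On every network of diameter at least three, its accuracy is minimax optimal among local methods up to absolute constants.

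The analysis assumes noiseless data exchange and exact arithmetic, and the accelerated rate needs an estimate of $\lambda_2$. The lower bound concerns accuracy; we do not claim that the number of rounds is optimal. It does not apply to methods that relay samples over many hops or share explicit features. How much accuracy a limited amount of such sharing can recover is a natural next question.

\end{document}
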